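\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Size}{\mathcal{K}}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\sink}{\operatorname{sink}}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Zq}{\mathbb{Z}_q}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Superpolynomial Lower Bound for Regression\\ with Sample-Adaptive Compression Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A realizable sample on which a binary class has VC dimension $d$ can be compressed to $\mathrm{poly}(d)$ examples. We prove that the corresponding statement for regression is false. Samples on which a real-valued class has fat-shattering dimension $d$ at scale $\gamma$ can require $\exp(\Omega(\gamma^{3}\sqrt{d}))$ retained examples. This holds for every uniform error below $1/2$, with arbitrary reconstruction functions and any prescribed amount of side information. The same bound holds in terms of the dimension of the whole class if the reconstruction function sees the class only at the retained points and the query point.
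\end{abstract}

\section{Introduction}

The size of a sample compression scheme \citep{LW86,FW95} controls generalization much as a combinatorial dimension does. \citet{HK18} determined exactly how in the agnostic case: size $k$ yields the worst-case rate $\sqrt{k\log(n/k)/n}$. The value of such a rate depends on how large $k$ must be in relation to the dimension that governs learning.

For binary classes of VC dimension $d$, \citet{MY16} obtained size $2^{O(d)}$. Recently \citet{CGJ26} obtained size
\begin{equation}
\label{eq:binary}
O(d^{2}\log^{2} d),
\end{equation}
and the logarithms have since been removed (see the account in \citealp{HS26}). For $[0,1]$-valued classes, one asks that every label be recovered to within $\epsilon$, and the relevant parameter is the fat-shattering dimension \citep{KS94}. With $d$ now denoting this dimension at a scale proportional to $\epsilon$, \citet{HKS19} obtained, for fixed $\epsilon$, size
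\begin{equation}
\label{eq:real}
2^{O(d)}.
\end{equation}
The exponential comes from a dual dimension, which also appears in the later bound of \citet{AMM26}. Polynomial bounds are available if only the average squared loss is to be preserved \citep{ZYW26}. They are also available in terms of the pseudo-dimension \citep{CGJ26}, which, however, can be infinite for a learnable class. Can (\ref{eq:real}) be made polynomial, as its binary predecessor was?

The schemes behind (\ref{eq:binary}) and (\ref{eq:real}) share two features. They are \emph{sample-adaptive}: their guarantees need a bound on the dimension of the class only on the points of the sample. They are also \emph{local}: to predict a label, the reconstruction function consults the class only at the retained points and the query point. We show that in regression either feature forces size $2^{\Omega(\sqrt{d})}$, however small a constant scale is used to measure $d$. Section~\ref{sec:adaptive} treats sample-adaptive schemes, with no restriction on the reconstruction function, and Section~\ref{sec:local} treats local ones. Thus the polynomial compression theorem, in the form in which it is proved, does not extend to the fat-shattering dimension.

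These results fall short of a lower bound for all schemes in terms of the dimension of the whole class. They leave open whether a scheme with neither feature can have polynomial size, and they do not decide whether binary classes have schemes of size $O(d)$. Earlier strong lower bounds concern other settings, including partial classes \citep{AHHM21}, multiclass classification \citep{Pab24}, and proper schemes \citep{HS26}.

\section{Sample-Adaptive Compression Schemes}
\label{sec:adaptive}

Let $\F\subseteq[0,1]^{\X}$. Points $\xi_1,\ldots,\xi_n\in\X$ are \emph{$\gamma$-shattered} by $\F$ if there are reals $\theta_1,\ldots,\theta_n$ such that, for every $\sigma\in\{-1,1\}^n$, some $f\in\F$ has $\sigma_i(f(\xi_i)-\theta_i)\geq\gamma$ for all $i$. The largest such $n$ is $\fat_\gamma(\F)$. A \emph{sample} is a finite set $S\subseteq\X\times[0,1]$, and it is \emph{realizable} if it lies in the graph of some $f\in\F$. We write $\F|_S$ for the restriction of $\F$ to the points of $S$.

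A compression scheme with \emph{kernel size} $k$ and finite \emph{side information} set $I$ consists of two functions. The compression function $\kappa$ maps a sample $S$ to a sequence of at most $k$ examples of $S$ together with an element of $I$. The reconstruction function $\rho$ maps every such sequence and element to a function $\X\to\mathbb{R}$. The \emph{error} of the scheme on $S$ is
\[
\max_{(\xi,b)\in S}\,\bigl|\rho(\kappa(S))(\xi)-b\bigr|.
\]
Let $\Size(d,\gamma,\epsilon)$ be the least $k$ with the following property (or $\infty$ if there is none). Every finite class $\F$ has a scheme with kernel size $k$ and $|I|\leq 2^k$ whose error is at most $\epsilon$ on every realizable $S$ with $\fat_\gamma(\F|_S)\leq d$.

The theorem of \citet{HKS19} gives a numerical constant $c_0>0$ such that
\begin{equation}
\label{eq:upper}
\ln\Size(d,\gamma,\epsilon)\lesssim_{\epsilon} d
\qquad\text{whenever } d\geq1 \text{ and } \gamma\leq c_0\epsilon.
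\end{equation}
Here $\lesssim$ hides a factor depending only on its subscripts. Their theorem is stated for $\fat_\gamma(\F)$, but their reconstruction function only aggregates, pointwise, the outputs of a consistent learner on retained subsamples. A consistent learner for $\F$ is also one for $\F|_S$, so the theorem may be applied to $\F|_S$. In the same way, (\ref{eq:binary}) holds with $d$ the VC dimension of $\F|_S$.

Our main result is the following. Throughout, $C$ denotes a sufficiently large numerical constant.

\begin{theorem}
\label{thm:main}
For every $\gamma\in(0,1/2]$, integer $k\geq2$, and finite set $I$, there is a finite class $\F\subseteq[0,1]^{\X}$ on a finite domain with the following property. Every compression scheme with kernel size $k$ and side information $I$ has error at least $1/2$ on some realizable sample $S$ with labels in $\{0,1\}$ and
\[
\fat_\gamma(\F|_S)\leq C\gamma^{-6}\ln^2 k.
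\]
\end{theorem}

The constant function $1/2$ has error $1/2$ on these samples, so $k$ examples are of no use in the worst case. Taking $k=\lfloor\exp(\gamma^3\sqrt{d/C})\rfloor$ and $|I|=2^k$, and recalling (\ref{eq:upper}), we obtain the following.

\begin{corollary}
\label{cor:main}
For every $\epsilon\in(0,1/2)$, $\gamma\in(0,1/2]$, and $d\geq C\gamma^{-6}$,
\[
\Size(d,\gamma,\epsilon)\geq\exp\bigl(\gamma^3\sqrt{d/C}\bigr).
\]
If in addition $\gamma\leq c_0\epsilon$, then $\sqrt{d}\lesssim_{\gamma}\ln\Size(d,\gamma,\epsilon)\lesssim_{\epsilon} d$.
\end{corollary}

The lower bound remains superpolynomial even at a polynomially small scale such as $\gamma=d^{-1/7}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first construct a class $\F_0$ of small dimension whose points are grouped into \emph{sites}, with $q$ points per site. One function of the class takes the value $1$ at exactly one point of each site and $0$ elsewhere. For any $2k$ sites there will be a further site whose points can be cyclically shifted without changing the restriction of $\F_0$ to all of these sites. We then glue copies of $\F_0$ along these symmetries, so that a reconstruction function cannot tell which point of the further site has label $1$.

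The difficulty is to have these symmetries together with small dimension. A function that is nonzero at the further site forces other functions into the class, and these force still more. We generate all of them as expectations of a random process. Each outcome of the process has a short description, and taking expectations does not increase Rademacher complexity.

Set
\[
K=2k,\quad h=\lceil 8/\gamma\rceil,\quad N=(K+1)^h,\quad
R=\lceil h^2\ln(hN)\rceil,\quad M=(K+1)^{R+1}.
\]
Note that $h\geq16$ and $\ln M\lesssim h^3\ln^2k$.

\medskip\noindent\emph{The sites.}
We need a finite digraph with no directed cycle of length at most $K$ (in particular, no loop), in which any set of at most $M$ vertices has a common out-neighbor. The existence of such digraphs is due to \citet{AHL15}. Here is a direct construction.

Take an alphabet with more than $M+M^2+\cdots+M^K$ letters. A vertex is a tuple $(D_0,\ldots,D_K)$ of sets of letters with $|D_0|=1$, and with $|D_j|\leq M^j$ and $D_0\cap D_j=\emptyset$ for $j\geq1$. There is an arc $w\to w'$ if $D_j(w)\subseteq D_{j+1}(w')$ for all $j<K$. A cycle of length $j\leq K$ through $w$ would give $D_0(w)\subseteq D_j(w)$, which is excluded. Given a set $W$ of at most $M$ vertices, let $D_{j+1}=\bigcup_{w\in W}D_j(w)$ for $j<K$, and let $D_0$ consist of a letter outside these sets. This defines a common out-neighbor.

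A \emph{site} $x$ consists of a vertex $p(x)$ and sets $A_0(x)\subseteq\cdots\subseteq A_R(x)$ of in-neighbors of $p(x)$, with $|A_0(x)|\leq K$ and $|A_r(x)|\leq(K+1)^{r+1}$ for all $r$. Let $V$ be the finite set of all sites, and define
\[
U(x)=\bigl\{t\in V : p(t)\in A_0(x)\text{ and }A_r(t)\subseteq A_{r+1}(x)\text{ for all }r<R\bigr\}.
\]
Since there are no loops, $x\notin U(x)$. Moreover,
\begin{equation}
\label{eq:dominate}
\text{every $T\subseteq V$ with $|T|\leq K$ is contained in $U(x)$ for some $x\in V$.}
\end{equation}
Indeed, take $A_0(x)=\{p(t):t\in T\}$ and $A_{r+1}(x)=A_0(x)\cup\bigcup_{t\in T}A_r(t)$. These sets are nested and obey the size bounds, and we let $p(x)$ be a common out-neighbor of $A_R(x)$.

For a vertex $w$, let $\delta(x,w)$ be the least $r$ with $w\in A_r(x)$, or $\infty$ if there is none. Introduce also a symbol $\bot$, with $\delta(x,\bot)=0$ for every $x$. Then
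\begin{equation}
\label{eq:step}
t\in U(x)\text{ and }\delta(t,w)<R\quad\Longrightarrow\quad\delta(x,w)\leq\delta(t,w)+1.
\end{equation}
A nonempty set $B$ of at most $K$ vertices spans no directed cycle, so we can fix a vertex $\sink(B)\in B$ with no arc into $B$. Put $\sink(\emptyset)=\bot$. Because $A_R(t)$ consists of in-neighbors of $p(t)$,
\begin{equation}
\label{eq:sink}
p(t)\in B\quad\Longrightarrow\quad\delta(t,\sink(B))=\infty.
\end{equation}

\medskip\noindent\emph{A random process.}
Fix a deterministic sequence of sites $x_1,x_2,\ldots$\,. After each step $s\geq1$, the process holds $h$ \emph{links} $(w_i,r_i,B_i)$, $1\leq i\leq h$. Here $w_i$ is a vertex or $\bot$, the \emph{radius} $r_i$ is a nonnegative integer, and $B_i$ is a set of at most $K$ vertices. We always take $B_0=\emptyset$. A site $y$ \emph{passes} link $i$ if $\delta(y,w_i)\leq r_i$. Let $L_s(y)$ be the largest $j\in\{0,\ldots,h\}$ such that $y$ passes links $1,\ldots,j$ after step $s$. Initially there are no links, and $L_0\equiv0$. Step $s$ is as follows.
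\begin{enumerate}
\item Replace $B_i$ by $B_i\cap A_0(x_s)$ in every existing link.
\item For $i=L_{s-1}(x_s)+1,\ldots,h$ in increasing order, \emph{draw} link $i$ anew. That is, set $w_i=\sink(B_{i-1})$ and $B_i=A_0(x_s)$, and choose $r_i$ independently of the past, with $\P(r_i=j)=h^{-2}(1-h^{-2})^j$ for $j\geq0$.
\end{enumerate}
Geometric radii make it unlikely that a given site lies on a boundary; this device is familiar from low-diameter graph decompositions \citep{LS93}. Define
\[
v_s(y)=\E[L_s(y)]/h\in[0,1].
\]
The function $v_s$ is determined by $x_1,\ldots,x_s$. We claim the following.
\begin{itemize}
\item[(a)] $v_0\equiv0$, and $v_s(x_s)=1$ for $s\geq1$.
\item[(b)] $\sum_{s\geq1}\bigl(1-v_{s-1}(x_s)\bigr)\leq N$.
\item[(c)] If $t\in U(x)$, then $v_s(x)\geq v_s(t)-2/h$.
\item[(d)] If $s\leq s'$ and $t\in U(x_m)$ for all $s<m\leq s'$, then $|v_{s'}(t)-v_s(t)|\leq2/h$.
\end{itemize}

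A link drawn at step $s$ has $w_i\in A_0(x_s)\cup\{\bot\}$, so $x_s$ passes it. Hence $L_s(x_s)=h$, which gives (a).

For (b), we count draws. Link $1$ has $w_1=\bot$ and is drawn only once. For $i\geq2$, suppose that link $i$ is drawn at a step $s$ at which link $i-1$ is not. Then $x_s$ failed the old link $i$, so the old $w_i$ is a vertex outside $A_0(x_s)$. This vertex belonged to $B_{i-1}$ when it was chosen, and it no longer does. Between consecutive draws of link $i-1$, the set $B_{i-1}$ only shrinks, so this happens at most $K$ times. By induction, link $i$ is drawn at most $(K+1)^{i-1}$ times, and there are at most $N$ draws in all. Every step with $L_{s-1}(x_s)<h$ involves a draw, and $1-v_{s-1}(x_s)\leq\P(L_{s-1}(x_s)<h)$. Summing over $s$ gives (b).

For (c) and (d), let $\Omega$ be the event that every link held after step $s$ has $r_i<R$ and $r_i\neq\delta(t,w_i)$. We show that $\P(\Omega)\geq1-2/h$. As there are at most $N$ draws, the probability that any radius is at least $R$ is at most $Ne^{-R/h^2}\leq1/h$.

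Next, condition on the values $L_{m-1}(x_m)$ for $1\leq m\leq s$. They determine which links are drawn at each of these steps, and all of their $w_i$ and $B_i$. The conditioning event is a conjunction of constraints on individual radii, each stating that some $x_m$ passes or fails a given link. A link that is constrained to be failed is replaced at that same step. So the radius of a link still held after step $s$ is constrained only from below. By memorylessness, it takes any given value with conditional probability at most $h^{-2}$. Thus the probability that $r_i=\delta(t,w_i)$ for some $i\leq h$ is at most $1/h$, and $\P(\Omega)\geq1-2/h$.

Write $j=L_s(t)$. On $\Omega$ we have $\delta(t,w_i)<r_i<R$ for $i\leq j$. By (\ref{eq:step}), every $x$ with $t\in U(x)$ then passes links $1,\ldots,j$. This proves (c). In the setting of (d), it also shows that on $\Omega$ none of these links is drawn during steps $s+1,\ldots,s'$, so that $L_{s'}(t)\geq j$. Therefore $v_{s'}(t)\geq v_s(t)-2/h$.

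To finish (d), it suffices to show that $L_{s'}(t)\leq j+1$ for every outcome. We may assume $j\leq h-2$. If link $j+1$ is not drawn during steps $s+1,\ldots,s'$, then no earlier link is drawn either, and $L_{s'}(t)=j$. Otherwise, consider its last draw during these steps. From that draw through step $s'$ we have $p(t)\in B_{j+1}$, since $p(t)\in A_0(x_m)$ for $s<m\leq s'$. The link $j+2$ held after step $s'$ was drawn at the same step or later. By (\ref{eq:sink}), $t$ fails it, as required.

\medskip\noindent\emph{The class $\F_0$.}
We now turn the approximate invariance in (d) into exact invariance. Let $u_0\equiv0$ and
\[
u_s(y)=\begin{cases}u_{s-1}(y)&\text{if }y\in U(x_s)\cup\{x_s\},\\ v_s(y)&\text{otherwise.}\end{cases}
\]
Call $(x_1,\ldots,x_s)$ \emph{admissible} if consecutive sites are distinct and $u_{m-1}(x_m)<1/2$ for every $1\leq m\leq s$. The empty sequence is admissible. We claim that every admissible sequence with $s\geq1$ satisfies
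\begin{align}
&v_{s-1}(x_s)<3/4,\label{eq:low}\\
&x_{s-1}\notin U(x_s)\quad\text{if }s\geq2,\label{eq:drop}\\
&|u_s(y)-v_s(y)|\leq2/h\quad\text{for all }y\neq x_s.\label{eq:close}
\end{align}

We argue by induction on $s$. For $s=1$, (\ref{eq:low}) holds because $v_0\equiv0$. For $s\geq2$, we have $x_s\neq x_{s-1}$, so (\ref{eq:close}) at step $s-1$ gives $v_{s-1}(x_s)<1/2+2/h\leq3/4$. If $x_{s-1}$ belonged to $U(x_s)$, then (a) and (c) would give $v_{s-1}(x_s)\geq1-2/h\geq3/4$. This proves (\ref{eq:drop}).

For (\ref{eq:close}), let $m\leq s$ be the last step with $y\notin U(x_m)$, or $m=0$ if there is none. If $m\geq1$, then $y\neq x_m$: this is assumed when $m=s$, and when $m<s$ it follows from $y\in U(x_{m+1})$ and (\ref{eq:drop}). In all cases $u_s(y)=u_m(y)=v_m(y)$, and (d) completes the induction.

By (b) and (\ref{eq:low}), admissible sequences have length at most $4N$, so there are finitely many of them.

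Fix an integer $q\geq2$ with $q>|I|(2|V|)^k$. Let $Z$ be the finite set of sequences
\[
z=\bigl((x_1,j_1),\ldots,(x_s,j_s)\bigr)
\]
with $(x_1,\ldots,x_s)$ admissible and $j_1,\ldots,j_s\in\Zq\setminus\{0\}$. It includes the empty sequence $o$. Put $\phi(u)=\max\{0,1-2u\}$, and define $f_z:V\times\Zq\to[0,1]$ by
\[
f_z(y,j)=\begin{cases}\phi(u_s(y))\,\ind[j=j_s]&\text{if }s\geq1\text{ and }y=x_s,\\ \phi(u_s(y))\,\ind[j=0]&\text{otherwise.}\end{cases}
\]
In particular, $f_o(y,j)=\ind[j=0]$. Let $\F_0=\{f_z:z\in Z\}$.

For each site $x$ we define a permutation $\pi_x$ of $Z$. Consider any $z\in Z$ that does not end with the site $x$, and let $s$ be its length. If $u_s(x)\geq1/2$, then $\pi_x$ fixes $z$. Otherwise $\pi_x$ has the cycle
\[
z\mapsto(z,(x,1))\mapsto(z,(x,2))\mapsto\cdots\mapsto(z,(x,q-1))\mapsto z.
\]
Every element of $Z$ that ends with the site $x$ lies in exactly one of these cycles, so $\pi_x$ is well defined. It has order $q$, since $o$ is not fixed. For all $z\in Z$ and $j\in\Zq$,
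\begin{equation}
\label{eq:symmetry}
f_{\pi_x(z)}(t,j)=f_z(t,j)\ \text{ for }t\in U(x),
\qquad
f_{\pi_x(z)}(x,j+1)=f_z(x,j).
\end{equation}
At a fixed point, these identities hold because $f_z(x,\cdot)\equiv0$. Along a cycle, the values of $u$ on $U(x)\cup\{x\}$ are constant, which gives the second identity. The first follows as well, because no $t\in U(x)$ is the last site of a member of the cycle, by (\ref{eq:drop}) and $x\notin U(x)$.

\medskip\noindent\emph{The dimension of $\F_0$.}
Suppose that $\F_0$ $\gamma$-shatters the points $(y_1,a_1),\ldots,(y_n,a_n)$, which are then distinct. For $Q\subseteq\mathbb{R}^n$, write $\Rad(Q)=\E\sup_{b\in Q}\frac1n\sum_i\sigma_ib_i$, where the $\sigma_i$ are independent uniform signs. Define three sets of vectors:
\begin{itemize}
\item $Q_f$ consists of the vectors $(f_z(y_i,a_i))_{i\leq n}$ for $z\in Z$;
\item $Q_v$ consists of the vectors $(v_s(y_i))_{i\leq n}$, over all admissible sequences;
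\item $Q_L$ consists of the vectors $(L_s(y_i)/h)_{i\leq n}$, over all sequences and all outcomes of the process.
\end{itemize}
Shattering gives $\Rad(Q_f)\geq\gamma$. We use the convex hull lemma, Massart's lemma, and the contraction lemma in the forms given by \citet[Lemmas 26.7--26.9]{SB14}.

By (\ref{eq:close}), $f_z(y,j)$ is within $4/h$ of $\phi(v_s(y))\ind[j=0]$, except possibly at the two points $(x_s,0)$ and $(x_s,j_s)$. The map $\phi$ is $2$-Lipschitz, and $Q_v$ lies in the convex hull of $Q_L$. Hence
\[
\gamma\leq\frac4h+\frac2n+2\Rad(Q_v)\leq\frac\gamma2+\frac2n+2\sqrt{\frac{2\ln|Q_L|}{n}}.
\]
A vector of $Q_L$ is determined by $h$ sets of the form $\{i:\delta(y_i,w)\leq r\}$. Such a set is empty or full unless $w$ is one of the at most $nM$ vertices of $\bigcup_iA_R(y_i)$. Each of these vertices yields at most $n$ nonempty sets as $r$ varies. Therefore $|Q_L|\leq(n^2M+2)^h$. It follows that either $n<8/\gamma$ or
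\[
n\leq128\,\gamma^{-2}h\ln(n^2M+2)\lesssim\gamma^{-3}\ln n+\gamma^{-6}\ln^2k.
\]
In both cases $n\lesssim\gamma^{-6}\ln^2k$. Thus, whatever the value of $q$,
\begin{equation}
\label{eq:fat}
\fat_\gamma(\F_0)\leq C\gamma^{-6}\ln^2k.
\end{equation}

\medskip\noindent\emph{The samples.}
For a permutation $\tau$ of $Z$ and $(y,j)\in V\times\Zq$, let $\xi_{\tau,y,j}\in[0,1]^Z$ be the function $z\mapsto f_{\tau(z)}(y,j)$. Let $\X$ be the set of these functions, so that different triples may name the same point. Let $\F$ consist of the evaluation maps $\xi\mapsto\xi(z)$ for $z\in Z$, and put
\[
S_\tau=\bigl\{(\xi_{\tau,y,j},\,\ind[j=0]) : y\in V,\ j\in\Zq\bigr\}.
\]
This sample is realized by $z=\tau^{-1}(o)$. The class $\F|_{S_\tau}$ is a copy of $\F_0$, with any duplicate points merged, so it obeys (\ref{eq:fat}). By (\ref{eq:symmetry}),
\begin{equation}
\label{eq:glue}
\xi_{\pi_x\tau,t,j}=\xi_{\tau,t,j}\ \text{ for }t\in U(x),
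\qquad
\xi_{\pi_x\tau,x,j+1}=\xi_{\tau,x,j}.
\end{equation}

Fix any reconstruction function $\rho$, and let $\tau$ be a uniformly random permutation of $Z$. As in \citet{HS26}, we first fix the positions of the retained examples and then take a union bound. So fix $\iota\in I$ and a sequence of at most $k$ pairs $(y,j)$, and let $T$ be the set of sites that occur in it. Let $H_\tau$ be the output of $\rho$ on $\iota$ and the corresponding examples of $S_\tau$. Since $K=2k$, repeated use of (\ref{eq:dominate}) gives sites $t_1,\ldots,t_{k+1}$ with
\[
T\cup\{t_1,\ldots,t_{m-1}\}\subseteq U(t_m)\qquad(1\leq m\leq k+1).
\]
Let $E_m$ be the event that $|H_\tau(\xi_{\tau,t_m,j})-\ind[j=0]|<1/2$ for every $j\in\Zq$.

Fix $m$, write $\pi=\pi_{t_m}$, and partition the permutations of $Z$ into the orbits $\{\pi^i\tau:i\in\Zq\}$, each of size $q$. By the first identity in (\ref{eq:glue}), the function $H_\tau$ and the indicators of $E_1,\ldots,E_{m-1}$ are constant on each orbit. By the second,
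\[
\xi_{\tau,t_m,0}=\xi_{\pi^i\tau,t_m,i}.
\]
For $i\neq0$, this point has label $1$ in $S_\tau$ and label $0$ in $S_{\pi^i\tau}$. So at most one member of each orbit lies in $E_m$, and
\[
\P(E_1\cap\cdots\cap E_m)\leq\frac1q\,\P(E_1\cap\cdots\cap E_{m-1}).
\]
Consequently $H_\tau$ has error below $1/2$ on $S_\tau$ with probability at most $q^{-(k+1)}$.

The number of choices of $\iota$ and the sequence of pairs is at most
\[
|I|(q|V|+1)^k\leq|I|(2|V|)^kq^k<q^{k+1}.
\]
Hence there is a $\tau$ for which every choice has error at least $1/2$ on $S_\tau$. Whatever the compression function, the scheme has error at least $1/2$ on this sample.
\end{proof}

\section{Local Compression Schemes}
\label{sec:local}

Theorem~\ref{thm:main} allows the reconstruction function to know the whole class, and bounds the dimension on the sample. We can instead bound the dimension on the whole domain, provided the reconstruction function has limited access to the class.

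Consider a collection of classes on a domain $\X$, each presented as a family $(g_z)_{z\in Z}$ over a common ordered index set $Z$. A \emph{local} compression scheme for the collection has a compression function that may depend on the class in any way, and a single reconstruction function. The prediction at a point $\xi$ is an arbitrary function of $\xi$, the retained examples, the side information, and the table
\[
\bigl(g_z(\xi') : z\in Z,\ \xi'\text{ is a retained point or }\xi'=\xi\bigr).
\]
For example, a local scheme may partition the class by exact or rounded values on the retained points and take the first function in each part. It may run empirical risk minimization on any relabeled subsets of those points. It may then combine the resulting values at $\xi$ by any rule. These operations cover the reconstruction functions of \citet{MY16}, \citet{HKS19}, and \citet{CGJ26}, when ties between consistent functions are broken by the order on $Z$.

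\begin{theorem}
\label{thm:local}
For every $\gamma\in(0,1/2]$, integer $k\geq2$, and finite set $I$, there is a finite collection of finite classes $\mathcal{G}\subseteq[0,1]^{\X}$, each with
\[
\fat_\gamma(\mathcal{G})\leq C\gamma^{-6}\ln^2k,
\]
such that every local scheme with kernel size $k$ and side information $I$ has error at least $1/2$ on a realizable sample of one of these classes.
\end{theorem}

The same choice of $k$ as in Corollary~\ref{cor:main} gives the following.

\begin{corollary}
\label{cor:local}
Let $\epsilon\in(0,1/2)$, $\gamma\in(0,1/2]$, and $d\geq C\gamma^{-6}$. Suppose that, for some $k$ and some finite $I$, every finite collection of finite classes with $\fat_\gamma\leq d$ has a local scheme with kernel size $k$, side information $I$, and error at most $\epsilon$ on all realizable samples. Then
\[
k\geq\exp\bigl(\gamma^3\sqrt{d/C}\bigr).
\]
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
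Take $Z$, $\X$, and the samples $S_\tau$ from the proof of Theorem~\ref{thm:main}, and order $Z$ arbitrarily. For each $\tau$, define $\mathcal{G}_\tau=(g^\tau_z)_{z\in Z}$ by
\[
g^\tau_z(\xi)=\begin{cases}\xi(z)&\text{if $\xi$ is a point of $S_\tau$,}\\0&\text{otherwise.}\end{cases}
\]
The sample $S_\tau$ is realizable by $\mathcal{G}_\tau$. Only points of $S_\tau$ can belong to a shattered set, so (\ref{eq:fat}) bounds $\fat_\gamma(\mathcal{G}_\tau)$.

Given a local scheme for these classes, define an ordinary reconstruction function $\rho$ by always supplying it with the table whose entries are $\xi'(z)$. This $\rho$ does not depend on $\tau$. When the retained points and the query point belong to $S_\tau$, the supplied table is the true table of $\mathcal{G}_\tau$, so $\rho$ agrees with the local scheme. The proof of Theorem~\ref{thm:main} gives a $\tau$ for which $\rho$ has error at least $1/2$ on $S_\tau$, for every choice of retained examples and side information. The local scheme therefore has error at least $1/2$ on $S_\tau$ for the class $\mathcal{G}_\tau$.
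\end{proof}

\end{document}
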